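# Functional single-index models under a false monotonicity condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The sign of the index in a functional single-index model can be fixed by requiring one slope function to be nondecreasing. We ask what least squares then estimates if that slope is not monotone. For a Gaussian predictor whose spectral density decays like $\exp(-\kappa|\omega|^\theta)$ with $\theta\ge1$, the answer is a staircase with finitely many steps, possibly with point masses at the endpoints. This can fail for every $\theta<1$. For slopes of bounded variation that increase at a positive rate on a fixed interval, the number of steps has exact order $m$ and the bias has exact order $1/m$. Here $m$ is the lowest degree of a nonnegative polynomial that detects the violation, so it does not depend on the predictor. With one predictor, a bounded unknown link, working links with two bounded derivatives and enough knots, the estimator approaches the staircase at rate $n^{-1/2}$ in prediction norm. This holds for every non-monotone slope, apart from ties in orientation. Under a nondegeneracy condition, the version without a spline restriction on the slope is asymptotically normal.

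**Keywords** Single-index models · Functional data analysis · Monotonicity · Misspecification · Moment problems · B splines

## 1 Introduction

Single-index models relate a scalar response to random curves through a linear functional and an unknown link; see Chen et al. (2011) and Balasubramanian et al. (2022). Ma (2016) considered the model

$$Y=g\Big(\sum_{k=1}^p\int_0^1\beta_k(t)X_k(t)\,dt\Big)+\varepsilon ,\qquad E(\varepsilon\mid X_1,\dots,X_p)=0. \tag{1}$$

Reversing the sign of all slopes can be absorbed into $g$. To remove this ambiguity, that paper assumes that either $g$ or $\beta_1$ is nondecreasing, and its algorithm orders the B-spline coefficients of $\beta_1$.

Monotonicity of $\beta_1$ does more than fix a sign, and it can be false. In the brain imaging example of Ma (2016), a preliminary estimate of $\beta_1$ rises and then falls sharply near the end of the tract, and one of the two subsequent fits orders its coefficients. This raises the question studied here: *what does the ordered fit estimate when $\beta_1$ is not monotone, and how large is the damage from a small violation?*

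In isotonic regression the damage is local. The limit replaces the true curve by its averages over certain intervals and agrees with it elsewhere, and it depends on the curve in a Lipschitz way in the uniform norm. Misspecified monotone estimators in direct problems have been studied by Patilea (2001), Jankowski (2014) and Fang and Guntuboyina (2017). Jankowski (2014) found root-$n$ convergence inside the misspecified regions. Shape constraints on slope functions are treated by Ghosal et al. (2022) and Durbán et al. (2026), and the benefit of true monotonicity in an ill-posed problem by Chetverikov and Wilhelm (2017). We know of no description of the limit of a wrongly constrained slope.

For Gaussian predictors with analytic paths, satisfying Condition (C1) below, we show that the damage is global. Any violation turns the whole limiting slope into a finite staircase (Theorem 1). Our main result, Theorem 2, gives matching upper and lower bounds for the number of steps and for the bias. It covers slopes of bounded variation that increase at a positive rate on some interval. For example, tilting a plateau downward by $\epsilon$ causes a bias of order $1/\log(1/\epsilon)$, even far from the plateau.

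At the same time the estimator becomes very stable. For such smooth predictors the usual rates for the slope are logarithmic (Cardot and Johannes 2010). In contrast, with one predictor and enough knots, the constrained estimator approaches its wrong limit at the parametric rate in prediction norm (Theorems 3 and 4).

Several of our tools come from other problems. That analytic optimality conditions force finite support goes back to Smith (1971); see Lindsay (1983) for the geometry in mixture models. Polyanskiy and Wu (2020) bounded the size of such supports from above by counting zeros. Passing from moments to transport distances follows Kong and Valiant (2017) and Wu and Yang (2020). Stability of sparse measures under nondegenerate optimality conditions is due to Duval and Peyré (2015) and Chizat (2022). The removal of the link by Gaussian conditioning goes back to Brillinger (1983), and we use it in the Hermite form of Dudeja and Hsu (2018). What is new is the two-sided law for each slope, and a root-$n$ rate that needs neither nondegeneracy nor a known link.

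Section 2 describes the limiting slope and its bias, and Sect. 3 treats estimation. Section 4 works out two examples, and Sect. 5 discusses the scope of the results. The proofs of the theorems and of Proposition 1 are in the Appendix.

## 2 Model identifiability and the limiting slope

We take $p=1$ in (1), drop the subscript, and assume that the curves are fully observed. Further predictors are considered at the end of this section.

Let $X$ be a centered Gaussian process on $[0,1]$ with $C^\infty$ paths. For a function, measure or distribution $b$ on $[0,1]$, write $\langle b,f\rangle$ for its action on $f$, and put

$$\langle b,b'\rangle_\Gamma=\operatorname{Cov}(\langle b,X\rangle,\langle b',X\rangle),\qquad (\Gamma b)(t)=\langle b,\delta_t\rangle_\Gamma,\qquad \mathcal Fb(\omega)=\langle b,e^{-i\omega\,\cdot}\rangle .$$

The associated norm $\|b\|_\Gamma$ is the prediction norm. We assume that

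(C1) for some $\theta\ge1$, positive constants $\kappa_1,\kappa_2,C_0$ and all $b$,
$$C_0^{-1}\int|\mathcal Fb|^2e^{-\kappa_1|\omega|^\theta}d\omega\le\|b\|_\Gamma^2\le C_0\int|\mathcal Fb|^2e^{-\kappa_2|\omega|^\theta}d\omega .$$

For a stationary process this holds if the spectral density lies between the two exponential weights. The Cauchy covariance has $\theta=1$ and the squared exponential covariance has $\theta=2$.

Monotone functions do not form a closed set in the prediction norm, because they can concentrate at the endpoints. To describe the closure, let

$$\chi_t=\frac{1_{(t,1]}}{1-t}-\frac{1_{[0,t]}}{t}\quad(0<t<1),\qquad \chi_0=1-\delta_0,\qquad\chi_1=\delta_1-1,$$

and define

$$\mathcal C=\Big\{b=c_b+\int\chi_t\,\nu_b(dt):\ c_b\in\mathbb R,\ \nu_b\text{ a finite nonnegative measure on }[0,1]\Big\}. \tag{2}$$

An element of $\mathcal C$ is a nondecreasing integrable function plus $a_1\delta_1-a_0\delta_0$ with $a_0,a_1\ge0$. We call it a *staircase* if $\nu_b$ has finite support.

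A function $\beta$ of bounded variation has the representation in (2) with $c_\beta=\int\beta$ and the signed measure $\nu_\beta=t(1-t)\,d\beta$. We compare slopes by

$$d(b,b')=\int_0^1t(1-t)\,|b(t)-b'(t)|\,dt,$$

which ignores the endpoint masses.

The Appendix shows that each $\beta\in L_2$ has a unique nearest point $\Pi\beta$ in $\mathcal C$ for $\|\cdot\|_\Gamma$. Put

$$H(t)=\langle\chi_t,\Pi\beta-\beta\rangle_\Gamma .$$

This function is nonnegative and vanishes on the support of $\nu_{\Pi\beta}$. With $Z$ standard normal, we use the following conditions.

(C2) $\|\beta\|_\Gamma=1$, $EY^2<\infty$, and $g(Z)$ is not almost surely constant.

(C3) $\beta$ is not equal almost everywhere to a nondecreasing function, and $\|\Pi\beta\|_\Gamma>\|\Pi(-\beta)\|_\Gamma$.

(C4) The zeros of $H$ in $[0,1]$ are exactly the atoms of $\nu_{\Pi\beta}$. They are double in $(0,1)$ and simple at the endpoints.

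The inequality in (C3) only chooses between $\beta$ and $-\beta$, and excludes a tie. Condition (C4) is assumed only where stated.

**Theorem 1** *Under Condition (C1), the following hold.*

*(i) If $\beta\in L_2$ is not nondecreasing, then $\Pi\beta$ is a staircase.*

*(ii) Assume also (C2) and (C3). Then $\rho=\|\Pi\beta\|_\Gamma$ lies in $(0,1)$. Over measurable $h$ and $b\in\mathcal C$ with $\|b\|_\Gamma=1$, the risk $E\{Y-h(\langle b,X\rangle)\}^2$ is minimized only by*
$$b^*=\Pi\beta/\rho,\qquad g^*(u)=E\,g\big(\rho u+\sqrt{1-\rho^2}\,Z\big).$$

*(iii) Every nonconstant staircase, with or without endpoint masses, equals $\Pi\beta$ for some polynomial $\beta$ satisfying (C3) and (C4).*

The threshold $\theta=1$ cannot be lowered.

**Proposition 1** *Let $0<\theta<1$ and let $I_0\subset(0,1)$ be a closed interval. There are a stationary predictor satisfying the inequalities in (C1) with this $\theta$, and a non-monotone $C^\infty$ slope $\beta$, such that $\Pi\beta$ equals $\beta$ and is strictly increasing outside $I_0$.*

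We now measure the violation. For $\beta$ of bounded variation and not nondecreasing, let $m(\beta)$ be the least integer $m\ge1$ for which some polynomial $p\ge0$ on $[0,1]$, of degree at most $m$, satisfies

$$\int_0^1p(t)\,t(1-t)\,d\beta(t)<0. \tag{3}$$

This number is finite by the Weierstrass theorem, and it does not involve $X$.

Fix $B,\eta>0$ and a closed interval $I\subset(0,1)$. Let $\mathcal B$ be the class of functions with supremum norm and total variation at most $B$, and with $d\beta\ge\eta\,dt$ on $I$. Put $\psi(m)=m\{1+(1-1/\theta)\log m\}$.

**Theorem 2** *Under Condition (C1), there are $c,C>0$, depending only on $B,\eta,I$ and the constants in (C1), with the following property. Let $\beta\in\mathcal B$ be non-monotone, let $m=m(\beta)$, and let $K$ be the number of jumps of $\Pi\beta$ in $(0,1)$. Then*

$$cm\le K+1\le Cm,\qquad \frac cm\le d(\Pi\beta,\beta)\le\frac Cm,\qquad e^{-C\psi(m)}\le\|\Pi\beta-\beta\|_\Gamma\le Ce^{-c\psi(m)}.$$

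*For every interval $I'$ on which $d\beta\ge\eta\,dt$ and every real $a$,*
$$\int_{I'}|a\,\Pi\beta-\beta|\ge c|I'|^2/m.$$
*Moreover, (C3) holds whenever $m\ge C$.*

*Remark* The loss of predictive accuracy is exponentially small in $m$, while the error in the slope is of order $1/m$. The last display shows that this error is present wherever the true slope increases at a positive rate, and that no normalization removes it.

*Remark* Suppose that (1) contains further unconstrained predictors, jointly Gaussian with $X_1$. Put $\widetilde X=X_1-E(X_1\mid X_2,\dots,X_p)$, and let $\mathcal L$ be the closed linear span of the other predictors. The closed cone of candidate indices consists of the sums $\langle b,\widetilde X\rangle+S$ with $b\in\mathcal C$ and $S\in\mathcal L$, and the two terms are orthogonal. The proof of Theorem 1(ii) shows that least squares maximizes the absolute correlation with the true index. Hence, if $\widetilde X$ satisfies (C1) and $\beta_1$ satisfies (C3), the best first slope is proportional to $\Pi\beta_1$, computed with the covariance of $\widetilde X$. Theorems 1(i) and 2 then apply to it.

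## 3 Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and write $E_n$ for the sample average. Let $\mathcal C_N$ consist of the splines of a fixed order $q\ge2$ with nondecreasing B-spline coefficients, on knots with spacing $O(1/N)$. We also allow $N=\infty$, with $\mathcal C_\infty=\mathcal C$.

Let $\mathcal G$ be the set of functions $h$ on $\mathbb R$ such that $|h|$, $|h'|$ and the Lipschitz constant of $h'$ are at most a fixed $L$. For sets $\mathcal G_n\subset\mathcal G$, let $(\widehat g,\widehat b)$ minimize

$$M_n(h,b)=E_n\{Y-h(\langle b,X\rangle)\}^2\quad\text{over}\quad h\in\mathcal G_n,\quad b\in\mathcal C_N,\quad E_n\langle b,X\rangle^2=1, \tag{4}$$

up to $o_p(1/n)$. This is the criterion of Ma (2016), with bounds on the working link and with the scale fixed by the sample second moment of the index. We assume that

(C5) $g$ is bounded, $E\varepsilon^4<\infty$, and $\inf_{h\in\mathcal G_n}E\{h(Z)-g^*(Z)\}^2\to0$.

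The function $g^*$ has bounded derivatives of all orders. Once $L$ is large enough, the last requirement is therefore met by the cubic splines in $\mathcal G$ on expanding intervals with shrinking mesh. No rate is required of this approximation.

Let $\|\cdot\|_{-r}$ be the norm dual to that of the Sobolev space $W_2^r[0,1]$. We take $r=r_0+2$, where $r_0$ is the number of zeros of $H$ in $[0,1]$, counted with multiplicity. Put $a_N=N^{-1}$ if $b^*$ has no endpoint mass and $a_N=N^{-1/2}$ otherwise.

**Theorem 3** *Under Conditions (C1)–(C3) and (C5), let $N=N_n\to\infty$ and $e_n=n^{-1/2}+a_N$. Then $\widehat g\to g^*$ locally uniformly in probability, and*

$$\|\widehat b-b^*\|_\Gamma+\|\widehat b-b^*\|_{-r}=O_p(e_n),\qquad d(\widehat b,b^*)=O_p(e_n^{1/2}).$$

*Under (C4) in addition, $d(\widehat b,b^*)=O_p(e_n)$. If $b^*$ has an endpoint mass and $N_n<\infty$, then $\widehat b/\|\widehat b\|_{L_2}\to0$ in $L_1$ in probability.*

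*Remark* There is no upper limit on $N$, and $e_n$ is of order $n^{-1/2}$ once $N\ge n$. The last assertion concerns the usual normalization of the slope to unit $L_2$ norm. By Theorem 1(iii), there are polynomial slopes for which the normalized estimate collapses in this way.

To state the limit law, let $\chi_z'$ be the derivative of $\chi_z$ in $z$. Let $z_1,\dots,z_K$ be the interior atoms of $\nu_{b^*}$, with masses $w_1,\dots,w_K$. Let $V$ be spanned by the constant $1$, the $\chi_z$ at all atoms, and $\chi'_{z_1},\dots,\chi'_{z_K}$. For $v\in V$, let $x_j(v)$ be the coefficient of $\chi'_{z_j}$. Define

$$V_0=\{v\in V:\langle v,b^*\rangle_\Gamma=0\},\qquad Q(v)=\rho\|v\|_\Gamma^2+\sum_{j=1}^K\frac{H''(z_j)}{w_j}\,x_j(v)^2 .$$

Let $\gamma_k$ be the coefficients of $g$ in the orthonormal Hermite basis, and put $\tau=\sum_{k\ge1}k\gamma_k^2\rho^{2k-1}>0$. With $U^*=\langle b^*,X\rangle$, let $W$ be a centered Gaussian process with the covariance of

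$$\xi=\{Y-g^*(U^*)\}\,g^{*\prime}(U^*)\,X .$$

**Theorem 4** *Under Conditions (C1)–(C5) and with $N=\infty$,*

$$\sqrt n\,\big(\widehat b/\|\widehat b\|_\Gamma-b^*\big)\ \to\ \arg\min_{v\in V_0}\{\tau Q(v)-2\langle v,W\rangle\}$$

*in distribution for the norm $\|\cdot\|_{-r}$. The limit is Gaussian and has dimension at most $2K+2$.*

## 4 Examples

The calculations below use the polynomial inequalities (F1) and (F2) recalled in the Appendix.

**Example 1 (a tilted plateau).** Let $\beta_0$ be bounded and nondecreasing, with $d\beta_0\ge2\eta\,dt$ on $I$, and constant on $[t_1-l,t_1+l]\subset(0,1)$. Put $\beta(t)=\beta_0(t)-\epsilon t$ for small $\epsilon>0$.

If $p\ge0$ has degree at most $m$ and maximum $1$, the integral in (3) is at least $cC^{-m}-\epsilon$. For $p=\{1-(t-t_1)^2\}^k$, it is at most $C(1-l^2)^k-c\epsilon(1-l^2/4)^k$. Hence $m(\beta)\asymp\log(1/\epsilon)$.

The limit therefore has about $\log(1/\epsilon)$ steps, and its bias is of exact order $1/\log(1/\epsilon)$. Isotonic regression would move the same function by at most $\epsilon$.

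**Example 2 (a late drop).** Let $\beta(t)=t-1\{t>1-w\}$ for small $w>0$. This imitates the shape of the preliminary estimate in Ma (2016). The integral in (3) is now
$$\int_0^1 t(1-t)p(t)\,dt-w(1-w)\,p(1-w).$$

If $p\ge0$ has degree at most $m$ and maximum $1$, then $p\ge1/2$ on an interval of length $1/(4m^2)$. The first term is then at least $cm^{-4}$, so $m(\beta)\ge cw^{-1/4}$.

Conversely, the orthonormal polynomials $p_j$ for the weight $t(1-t)$ satisfy $\max|p_j|=p_j(1)\asymp(j+1)^{3/2}$ (Szegő 1975). Put $S=\sum_{j\le k}p_j(1)p_j$ and $p=\{S/S(1)\}^2$. The first term equals $1/S(1)\asymp k^{-4}$, and $p(1-w)\ge1-8k^2w$. Taking $k=\lceil Cw^{-1/4}\rceil$ gives $m(\beta)\asymp w^{-1/4}$.

Thus the limit has about $w^{-1/4}$ steps, and its bias is of order $w^{1/4}$ on every fixed interior interval. Isotonic regression would change $\beta$ only on $[1-\sqrt{2w},1]$.

## 5 Discussion

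For the predictors studied here, ordering the coefficients of a non-monotone slope affects the estimate over the whole domain. A flat stretch or a sharp rise in the fit need not correspond to any feature of the true slope at that location. Rapid convergence gives no reassurance, since the false constraint is what produces it. If the only purpose is to fix a sign, one can instead prescribe the sign of a single nonzero linear functional of the slopes.

The results have several limits. Theorem 2 depends only on the covariance of $X$, but Gaussianity is used to separate the slope from a nonlinear link. Theorems 3 and 4 concern one predictor, a fixed slope and a global minimizer of (4). Their constants are not uniform as the violation shrinks. We have not studied discretely observed curves or finite-sample performance. Proposition 1 shows that rougher predictors need a different description.

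## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$, and $\|\cdot\|_{TV}$ is the total variation norm of a measure. We use four classical facts, for polynomials $p$ of degree at most $m$, $m\ge1$; see DeVore and Lorentz (1993), Borwein and Erdélyi (1995) and Karlin and Studden (1966).

(F1) $\|p'\|_\infty\le2m^2\|p\|_\infty$.

(F2) For each fixed interval $I$, both $\|p\|_\infty$ and the sum of the absolute coefficients of $p$ are at most $C_I^m\int_I|p|$.

(F3) A $1$-Lipschitz function on $[0,1]$ is within $C/m$ of such a polynomial. A function analytic and bounded by $M$ on $|\operatorname{Im}z|<y$ is within $2M\varrho^{-m}/(\varrho-1)$ of one, where $\varrho=2y+\sqrt{1+4y^2}$.

(F4) A linear functional on these polynomials that is nonnegative on those with $p\ge0$ on $[0,1]$ is integration against a finite nonnegative measure on $[0,1]$.

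Define
$$(Rf)(t)=\langle\chi_t,f\rangle=\int_0^1\{f(t+(1-t)x)-f(tx)\}\,dx .$$
The operator $R$ is bounded on each $C^k[0,1]$, on Lipschitz functions, and on bounded analytic functions on a horizontal strip containing $[0,1]$. It lowers the degree of a polynomial by one. Also, $t(1-t)Rf(t)=\int_t^1f$ when $\int f=0$.

For a polynomial $p$, put $f_p=-\{t(1-t)p\}'$. Then $\int f_p=0$ and $Rf_p=p$. For $b$ as in (2), with $\nu_b$ possibly signed, we have

$$\langle b,f\rangle=c_b\int f+\int Rf\,d\nu_b,\qquad\langle b,f_p\rangle=\int p\,d\nu_b,\qquad\|b\|_{TV}\le|c_b|+2\|\nu_b\|_{TV}. \tag{5}$$

All Sobolev norms of $X$ have finite moments, because $X$ is Gaussian with smooth paths. In particular, $\|b\|_\Gamma\le C_s\|b\|_{-s}$ for every integer $s\ge0$.

**Lemma 1** *Assume (C1).*

*(a) If $\|b\|_\Gamma\le1$, then $f=\Gamma b$ is analytic and is within $Ce^{-c\psi(m)}$ of a polynomial of degree $m$, for every $m\ge1$. If $Rf$ has $K\ge1$ distinct zeros in $[0,1]$, then $\|Rf\|_\infty\le Ce^{-c\psi(K)}$.*

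*(b) For every $A>0$ there is $C_A$ such that, for finite signed measures $b$ and polynomials $f$ of degree at most $m$, $m\ge1$,*
$$|\langle b,f\rangle|\le\|f\|_\infty\{e^{C_A\psi(m)}\|b\|_\Gamma+e^{-Am}\|b\|_{TV}\}.$$

*(c) For $b\in\mathcal C$, $|c_b|+\|\nu_b\|_{TV}\le C\|b\|_\Gamma$.*

*Proof* (a) Apply the upper bound in (C1) and the Riesz theorem to the functional $b'\mapsto\langle b,b'\rangle_\Gamma$. This gives $f(t)=\int\varphi(\omega)e^{-i\omega t}d\omega$ with $\int|\varphi|^2e^{\kappa_2|\omega|^\theta}d\omega\le C$.

Put $y_m=\kappa_2m^{1-1/\theta}/4$. By the Cauchy–Schwarz and Young inequalities, $f$ is analytic on $|\operatorname{Im}z|<y_m$ and bounded there by $M_m$. Here $M_m=C$ if $\theta=1$ and $M_m=Ce^{\kappa_2m/4}$ if $\theta>1$. The first claim follows from (F3).

For the second, divide $Rf$ by $\prod_j\tanh\{\pi(z-z_j)/(4y_K)\}$, where the $z_j$ are its $K$ zeros. Each factor has modulus one on the boundary of the strip. The maximum principle gives
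$$\|Rf\|_\infty\le2M_K\tanh^K\{\pi/(4y_K)\}\le Ce^{-c\psi(K)}.$$

(b) Let $\mu_j=\langle b,t^j\rangle$, $\Omega=m^{1/\theta}$ and $M=Jm$, for an integer $J\ge2$. On $[-1,1]$, the polynomial $\sum_{j<M}\mu_j(-i\Omega x)^j/j!$ differs from $\mathcal Fb(\Omega x)$ by at most $\|b\|_{TV}(e\Omega/M)^M$. By (C1), the $L_2[-1,1]$ norm of $\mathcal Fb(\Omega x)$ is at most $Ce^{\kappa_1m/2}\|b\|_\Gamma$.

For $j\le m$ we have $j!\,\Omega^{-j}\le(m/\Omega)^m$. Hence (F2) yields
$$|\mu_j|\le(m/\Omega)^m\,C^{Jm}\Big\{e^{\kappa_1m/2}\|b\|_\Gamma+\Big(\frac{e\Omega}{Jm}\Big)^{Jm}\|b\|_{TV}\Big\}.$$
Since $\Omega\le m$, the coefficient of $\|b\|_{TV}$ is at most $(Ce/J)^{Jm}$. The absolute coefficients of $f$ sum to at most $C^m\|f\|_\infty$. Taking $J$ large proves (b).

(c) We have $c_b=\langle b,1\rangle$ and $\|\nu_b\|_{TV}=\langle b,2t-1\rangle$. Apply (b) with $m=1$ and $A=2$, and use (5) to absorb the last term, noting that $4e^{-2}<1$. □

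*Proof of Theorem 1* By Lemma 1(c), any sequence in $\mathcal C$ with bounded prediction norm has a subsequence along which $c_b$ converges and $\nu_b$ converges weakly. By (5) and dominated convergence, this subsequence converges in $\|\cdot\|_\Gamma$. Thus $\beta^\circ=\Pi\beta$ exists, and it is unique by strict convexity.

Put $f^\circ=\Gamma(\beta^\circ-\beta)$, so that $H=Rf^\circ$. The conditions

$$\int f^\circ=0,\qquad H\ge0,\qquad\int H\,d\nu_{\beta^\circ}=0 \tag{6}$$

are the first-order conditions for projection on the cone. They are also sufficient, since they imply, for $b\in\mathcal C$,
$$\|b-\beta\|_\Gamma^2-\|\beta^\circ-\beta\|_\Gamma^2=\|b-\beta^\circ\|_\Gamma^2+2\int H\,d\nu_b .$$

(i) If $H\equiv0$, then $f^\circ=0$ and $\|\beta^\circ-\beta\|_\Gamma^2=\langle\beta^\circ-\beta,f^\circ\rangle=0$. By (C1), $\beta$ would then be nondecreasing. So $H$ is analytic near $[0,1]$ and not identically zero. It has finitely many zeros, and these carry $\nu_{\beta^\circ}$ by (6).

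(ii) Let $\|b\|_\Gamma=1$ and $\varrho=\langle b,\beta\rangle_\Gamma$. Put $g_\varrho(u)=Eg(\varrho u+\sqrt{1-\varrho^2}Z)$, whose Hermite coefficients are $\gamma_k\varrho^k$. For $h$ with Hermite coefficients $h_k$, the risk is

$$\begin{aligned}\Lambda(h,\varrho)&=EY^2-2\sum_kh_k\gamma_k\varrho^k+\sum_kh_k^2\\&=EY^2-\sum_k\gamma_k^2\varrho^{2k}+E\{h(Z)-g_\varrho(Z)\}^2 .\end{aligned} \tag{7}$$

Its minimum over $h$ is strictly decreasing in $|\varrho|$. By (6),

$$\Delta(b):=\rho-\langle b,\beta\rangle_\Gamma=\frac\rho2\|b-b^*\|_\Gamma^2+\int H\,d\nu_b . \tag{8}$$

So $\varrho\le\rho$, with equality only at $b^*$. Also $\varrho\ge-\|\Pi(-\beta)\|_\Gamma>-\rho$. Finally, $\rho>0$ by (C3), and $\rho<1$ because $\beta\notin\mathcal C$.

(iii) Let $s$ be a nonconstant staircase, and define $V$ from its atoms as in Sect. 3. Let $p_0\ge0$ be the product of $(t-z)^2$ over its interior atoms and $|t-z|$ over its endpoint atoms. Then $V$ annihilates $f_{p_0}$. Call $f$ *admissible* if $V$ annihilates it and $cp_0\le Rf\le Cp_0$ for some $c,C>0$. By Taylor's formula, the admissible functions form a relatively open subset of the annihilator of $V$ in $W_2^3$.

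Polynomials are dense in the dual of $W_2^3$, and hence dense for $\|\cdot\|_\Gamma$. Their images under $\Gamma$ are dense in $W_2^3$, since a functional annihilating these images has zero prediction norm. A dense subspace meets each closed affine subspace of finite codimension densely. So there is a polynomial $e$ for which $\Gamma e$ is admissible.

For small $a>0$, the same fact gives a polynomial $\beta$ such that $s-ae-\beta$ is $\Gamma$-orthogonal to $V$ and has prediction norm at most $a^2$. Then $\Gamma(s-\beta)=a\Gamma e+O(a^2)$ in $W_2^3$, and this function is admissible for small $a$. Thus (6) holds with $\beta^\circ=s$, and so does (C4).

The slope $\beta$ is not nondecreasing because $H\not\equiv0$. As $a\to0$, we have $\|\Pi(-\beta)\|_\Gamma\to\|\Pi(-s)\|_\Gamma<\|s\|_\Gamma$, which gives (C3). □

*Proof of Proposition 1* Let $S(\omega)=\prod_{j\ge1}(1+\omega^2j^{-2/\theta})$, so that $\log S(\omega)\asymp|\omega|^\theta$ for $|\omega|\ge1$. Take $X$ with spectral density $1/S$. Choose $\theta<\theta'<1$ and a nonzero Gevrey function $F\ge0$, supported in $I_0$, with $|\mathcal FF(\omega)|\le Ce^{-|\omega|^{\theta'}}$.

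Define $e$ by $\mathcal Fe=S\,\mathcal F(-F')/(2\pi)$. Then $e$ is smooth and $\Gamma e=-F'$. The partial products of $S$ act as differential operators, so dominated convergence shows that $e$ is supported in $I_0$.

Let $\beta^\circ$ be smooth, constant on $I_0$ and strictly increasing elsewhere, and put $\beta=\beta^\circ-e$. Then (6) holds with $H=F/\{t(1-t)\}$. Hence $\Pi\beta=\beta^\circ\ne\beta$. □

**Lemma 2** *Let $b,b'$ have the form (2), with possibly signed measures. Then*
$$d(b,b')\le C|c_b-c_{b'}|+C\sup_\varphi\Big|\int\varphi\,d(\nu_b-\nu_{b'})\Big|,$$
*where the supremum is over $1$-Lipschitz functions with $|\varphi|\le1$.*

*Proof* Put $e=b-b'$, let $\sigma$ be the sign of its function part, and let $S(t)=\int_0^t\sigma$. The function $f=(2t-1)S-t(1-t)\sigma$ is bounded and is continuous at the endpoints. It satisfies $\int f=0$ and $Rf=S$. Therefore
$$d(b,b')=\langle e,(2t-1)S\rangle-\int S\,d\nu_e .$$
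Apply (5) to the first term, and use that $R$ is bounded on Lipschitz functions. □

*Proof of Theorem 2* Write $\beta^\circ=\Pi\beta$ and $D=\|\beta^\circ-\beta\|_\Gamma$. Since $\|\beta^\circ\|_\Gamma\le\|\beta\|_\Gamma\le C$, Lemma 1(c) bounds $\|\nu_{\beta^\circ}\|_{TV}$ and $\|\beta^\circ-\beta\|_{TV}$ by $C$.

*Step 1: upper bounds for $D$ and $d$.* These are trivial for bounded $m$, so let $m$ be large. No polynomial of degree $m-1$ satisfies (3). By (F4), there is $b\in\mathcal C$ with $c_b=c_\beta$ such that $\nu_b$ and $\nu_\beta$ have the same moments up to order $m-1$.

By (5), $b-\beta$ annihilates the polynomials of degree $m$, and $\|b-\beta\|_{TV}\le C$. Lemma 1(a) gives
$$\|b-\beta\|_\Gamma^2=\langle b-\beta,\Gamma(b-\beta)\rangle\le Ce^{-c\psi(m)}\|b-\beta\|_\Gamma .$$
Hence $D\le Ce^{-c\psi(m)}$.

Let $k=\lfloor\delta m\rfloor$, so that $\psi(k)\le\delta\psi(m)$. For a small fixed $\delta$, Lemma 1(b) with $A=1$ gives
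$$|\langle\beta^\circ-\beta,f\rangle|\le Ce^{-k}\|f\|_\infty$$
for all polynomials $f$ of degree at most $k$. We apply this to $f=1$ and to $f=f_p$, where $p$ approximates a Lipschitz function as in (F3). By (F1), (5) and Lemma 2,
$$d(\beta^\circ,\beta)\le C(k^{-1}+k^2e^{-k})\le C/m .$$

*Step 2: a lower bound for $D$.* Let $p\ge0$ have degree at most $m$ and satisfy (3), with $\|p\|_\infty=1$. The integral in (3) may be arbitrarily close to zero, so we first improve $p$.

Write $I=[t_0-l,t_0+l]$ and put $\varphi=\{1-(t-t_0)^2\}^{Jm}$ for an integer $J$. Using (F2) on the middle half of $I$, we obtain
$$\int p\varphi\,d\nu_\beta\ge c\,C_I^{-m}(1-l^2/4)^{Jm}-B(1-l^2)^{Jm}\ge e^{-Am}, \tag{9}$$
for constants $J$ and $A$ that do not depend on $m$.

The polynomial $p_1=p(1-\varphi)$ lies between $0$ and $1$, has degree at most $(2J+1)m$, and satisfies $\int p_1\,d\nu_\beta\le-e^{-Am}$. Since $\nu_{\beta^\circ}\ge0$,
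$$\langle\beta^\circ-\beta,f_{p_1}\rangle\ge e^{-Am},\qquad\|f_{p_1}\|_\infty\le Cm^2 .$$
Apply Lemma 1(b) with a constant so much larger than $A$ that its total variation term contributes at most $e^{-Am}/2$. It follows that $D\ge e^{-C\psi(m)}$.

Inequality (9) also holds with $p=1$ and $m=1$. The same argument, applied to $-\beta$ and $\varphi$, gives $\|\Pi(-\beta)+\beta\|_\Gamma\ge c$. By Step 1 this exceeds $D$ for large $m$. Condition (C3) then follows from the identity $\|\beta\|_\Gamma^2=\|\Pi\beta\|_\Gamma^2+\|\beta-\Pi\beta\|_\Gamma^2$ and its analogue for $-\beta$.

*Step 3: the number of steps.* Let $K\ge1$. By (6), $D^2=-\int H\,d\nu_\beta\le B\|H\|_\infty$. The function $H$ has at least $K$ zeros, so Lemma 1(a) gives $\|H\|_\infty\le CDe^{-c\psi(K)}$. Thus $D\le Ce^{-c\psi(K)}$. Together with Step 2, this yields $\psi(K)\le C\psi(m)$. Since $\psi(x)/x$ is nondecreasing, $K\le Cm$.

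Finally, on an interval of length $\ell$ where $d\beta\ge\eta\,dt$, the $L_1$ distance from $\beta$ to any constant is at least $\eta\ell^2/4$. Summing over at most $K+1$ pieces gives
$$\int_{I'}|a\beta^\circ-\beta|\ge\frac{\eta|I'|^2}{4(K+1)}\ge\frac{c|I'|^2}m .$$
With $I'=I$ and $a=1$, we obtain $d(\beta^\circ,\beta)\ge c/(K+1)\ge c/m$. Comparison with Step 1 gives $K+1\ge cm$. □

For the remaining proofs, let $\mathcal U=\{u\in\mathcal C:\|u\|_\Gamma=1\}$. By Lemma 1(c), this set is bounded in total variation.

Let $\mathcal I\varphi$ be the Hermite interpolation polynomial of $\varphi$ at the $r_0$ zeros of $H$, with $\mathcal I\varphi=0$ if $r_0=0$. For $u\in\mathcal U$, define the functional $\widetilde u$ by
$$\langle\widetilde u,f\rangle=c_u\int f+\int\mathcal I(Rf)\,d\nu_u .$$

**Lemma 3** *Under (C1)–(C3), for all $u\in\mathcal U$,*
$$\|u-\widetilde u\|_{-r}\le C\Delta(u),\qquad\|u-b^*\|_{-r}\le C\Delta(u)^{1/2},\qquad d(u,b^*)\le C\Delta(u)^{1/4}.$$
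*Under (C4), the last exponent can be replaced by $1/2$.*

*Proof* The interpolation remainder formula gives $|\varphi-\mathcal I\varphi|\le C\|\varphi\|_{C^{r_0}}H$ on $[0,1]$. Hence $\|u-\widetilde u\|_{-r}\le C\int H\,d\nu_u$, and (8) gives the first bound.

All the functionals $\widetilde u$ lie in one finite-dimensional space, which also contains $b^*$. The norms $\|\cdot\|_\Gamma$ and $\|\cdot\|_{-r}$ are equivalent on this space, by (C1). Consequently,
$$\|u-b^*\|_{-r}\le C\|\widetilde u-b^*\|_\Gamma+C\Delta(u)\le C\|u-b^*\|_\Gamma+C\Delta(u).$$
The second bound follows from (8) and $\Delta\le2$.

Let $\delta(t)$ be the distance from $t$ to the set of atoms of $\nu_{b^*}$, with $\delta\equiv1$ if there are none. A bounded Lipschitz function differs by $O(\delta)$ from its Lagrange interpolant at these atoms. So (5) and Lemma 2 give
$$d(u,b^*)\le C\|u-b^*\|_{-r}+C\Big(\int\delta^2d\nu_u\Big)^{1/2}.$$
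With $p=\prod_z(t-z)^2$, the product being over the atoms, we have $\delta^2\le Cp$ and $\int p\,d\nu_u=\langle u-b^*,f_p\rangle\le C\Delta(u)^{1/2}$. Under (C4), we have $\delta^2\le CH$, so the integral is at most $C\Delta(u)$. □

**Lemma 4** *Assume (C1) and (C5). Let $h$ range over $\mathcal G$, and let $b$ and $v$ range over a fixed ball for $\|\cdot\|_{-r}$. Then the functions $h(\langle b,X\rangle)^2-2Yh(\langle b,X\rangle)$ and*
$$F(h,b,v)=\{Y-h(\langle b,X\rangle)\}\,h'(\langle b,X\rangle)\,\langle v,X\rangle$$
*form Donsker classes.*

*Proof* Give $\mathcal G$ the metric $\sup_x(|h_1-h_2|+|h_1'-h_2'|)(x)/(1+|x|)$, and measure $b$ and $v$ in $\|\cdot\|_{-r-1}$. Both classes are Lipschitz in their parameters. The Lipschitz factor is $C(1+|Y|)(1+\|X\|_{W_2^{r+1}})^2$, which is square integrable.

The balls have $\epsilon$-entropy $O(1/\epsilon)$. To cover $\mathcal G$, only the unit intervals $[j,j+1]$ with $|j|\le C/\epsilon$ matter, and each contributes entropy $O\{1+1/(\epsilon(1+|j|))\}$. The total is $O\{\epsilon^{-1}\log(1/\epsilon)\}$.

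A class that is Lipschitz in its parameter, with a square integrable factor and envelope and a finite entropy integral for the parameter set, is Donsker (van der Vaart and Wellner 1996, Theorems 2.7.11 and 2.5.6). □

*Proof of Theorem 3* Put $\sigma_n(u)^2=E_n\langle u,X\rangle^2$. The sample covariance converges at rate $n^{-1/2}$ in the Hilbert–Schmidt norm on $W_2^r$. Hence, uniformly over $u,u'\in\mathcal U$,

$$\sigma_n(u)=1+O_p(n^{-1/2}),\qquad|\sigma_n(u)-\sigma_n(u')|=O_p(n^{-1/2})\,\|u-u'\|_{-r}. \tag{10}$$

Write $\widehat b=\widehat u/\sigma_n(\widehat u)$ with $\widehat u\in\mathcal U$.

We first construct a competitor. The derivatives of elements of $\mathcal C_N$ are the nonnegative combinations of B-splines of order $q-1$. We can therefore replace each atom of $\nu_{b^*}$ by a measure of the same mass, supported within $C/N$ of it, and obtain an element of $\mathcal C_N$. This moves $b^*$ by $O(1/N)$ in $\|\cdot\|_{-r}$.

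The function $H$ vanishes to at least second order at interior atoms and to at least first order at endpoint atoms. After normalization, (8) therefore gives $u_N\in\mathcal U\cap\mathcal C_N$ with $\Delta(u_N)\le Ca_N^2$. For $N=\infty$, take $u_N=b^*$.

By Lemma 4, (10) and (C5), the risk of $(\widehat g,\widehat b)$ converges in probability to $\Lambda(g^*,\rho)$. By (7) and (C3), it follows that $\Delta(\widehat u)\to0$ and that $\widehat g\to g^*$ in Gaussian $L_2$, in probability. Since $\mathcal G$ is compact in the metric of Lemma 4, $\widehat g$ also converges in that metric.

Now let $u,u'\in\mathcal U$ with $\Delta(u),\Delta(u')=o_p(1)$, and put $b=u/\sigma_n(u)$ and $b'=u'/\sigma_n(u')$. We split $M_n(\widehat g,b)-M_n(\widehat g,b')$ into three terms.

The first is the centered empirical term,
$$-2\int_0^1(E_n-E)\,F\{\widehat g,\,b'+s(b-b'),\,b-b'\}\,ds . \tag{11}$$
By Lemma 4 and (10), it is $O_p(n^{-1/2})\|u-u'\|_{-r}$.

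The second is the change in risk when $\sigma_n(u')$ is replaced by $\sigma_n(u)$. The risk has a bounded derivative in the scale, so (10) gives the same bound.

The third is $\Lambda\{h,\rho-\Delta(u)\}-\Lambda\{h,\rho-\Delta(u')\}$, with $h=\widehat g(\cdot/\sigma_n(u))$. The derivative $\partial_\varrho\Lambda=-2\sum_kkh_k\gamma_k\varrho^{k-1}$ is continuous in $h\in L_2$ and $\varrho\in(-1,1)$, and equals $-2\tau$ at $(g^*,\rho)$. The third term is therefore
$$\{2\tau+o_p(1)\}\{\Delta(u)-\Delta(u')\}.$$

Take $u=\widehat u$ and $u'=u_N$. The sum of the three terms is at most $o_p(1/n)$ by (4). Lemma 3 then yields
$$\Delta(\widehat u)\le\Delta(u_N)+O_p(n^{-1/2})\{\Delta(\widehat u)^{1/2}+\Delta(u_N)^{1/2}\}+o_p(1/n).$$
Thus $\Delta(\widehat u)=O_p(e_n^2)$. The stated rates follow from (8), (10) and Lemma 3.

If $b^*$ has an endpoint mass, it lies outside every $L_2$ ball, and these balls are compact for $\|\cdot\|_{-r}$. Hence $\|\widehat b\|_{L_2}\to\infty$ in probability, while $\|\widehat b\|_{L_1}=O_p(1)$. □

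*Proof of Theorem 4* Let $W_n=\sqrt n\,(E_n-E)\xi$. Use the preceding decomposition with $u'=b^*$, uniformly over $u\in\mathcal U$ with $\Delta(u)\le C/n$.

By Lemma 3 and (10), the change in scale is $O_p(1/n)$. The derivative of the risk in the scale is $o_p(1)$, because $E\{Y-g^*(U^*)\mid U^*\}=0$. So the second term is $o_p(1/n)$. Applying asymptotic equicontinuity to (11), we obtain

$$n\{M_n(\widehat g,u/\sigma_n(u))-M_n(\widehat g,b^*/\sigma_n(b^*))\}=2\tau n\Delta(u)-2\sqrt n\,\langle u-b^*,W_n\rangle+o_p(1). \tag{12}$$

Under (C4), $\widetilde u\in V$. Put $v=\sqrt n(\widetilde u-b^*)$. By Lemma 3, $v$ is bounded and equals $\sqrt n(u-b^*)+O(n^{-1/2})$. Since $\langle u-b^*,b^*\rangle_\Gamma=-\|u-b^*\|_\Gamma^2/2$, the vector $v$ is within $O(n^{-1/2})$ of $V_0$.

Let $O_j$ be a small fixed neighborhood of $z_j$. The Hermite basis polynomial corresponding to $\chi'_{z_j}$ differs from $(t-z_j)1_{O_j}$ by $O(H)$. Therefore
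$$x_j(v)=\sqrt n\int_{O_j}(t-z_j)\,d\nu_u+O(n^{-1/2}).$$
Also $\nu_u(O_j)\to w_j$, because all moments of $\nu_u$ converge by (5). Expand $H$ to second order on $O_j$, apply the Cauchy–Schwarz inequality, and then shrink $O_j$. By (8), this gives
$$2n\Delta(u)\ge Q(v)-o(1). \tag{13}$$

Conversely, let $v$ lie in a bounded subset of $V_0$. Change the constant and the masses of $b^*$ by $n^{-1/2}$ times the corresponding coefficients of $v$. Move $z_j$ by $n^{-1/2}x_j(v)/w_j$, and normalize. For large $n$ the result is an element $u\in\mathcal U$ with
$$u=b^*+n^{-1/2}v+O(1/n),\qquad2n\Delta(u)=Q(v)+o(1). \tag{14}$$

Let $v_n$ minimize $\tau Q(v)-2\langle v,W_n\rangle$ over $V_0$. The proof of Theorem 3 gives $\Delta(\widehat u)=O_p(1/n)$, so (12) and (13) apply to $\widehat u$. Compare $\widehat u$ with the element that (14) associates with $v_n$. It follows that $\sqrt n(\widehat u-b^*)$ is within $o_p(1)$ of a point of $V_0$ that minimizes this quadratic up to $o_p(1)$.

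Since $Q$ is positive definite, $\sqrt n(\widehat u-b^*)=v_n+o_p(1)$. Finally, $v_n$ is a fixed linear function of finitely many coordinates of $W_n$, and the central limit theorem completes the proof. □
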